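\documentclass[final,3p]{elsarticle}

\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{Order-optimal flexibility designs in critically loaded many-server systems with prolonged service time at non-dedicated servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Service at a non-dedicated server often takes longer. We determine how much flexibility a large loss system then needs, and where to put it. The system has $K$ pools of $n$ exponential servers. Each pool has load $n+O(\sqrt n)$, the total load equals the total capacity, and non-dedicated service is longer by a factor $1+\eps\le2$. As $n\to\infty$, the best design with at most $M$ flexibility links, under its best dynamic routing policy, loses customers at a rate of order
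\[
K\sqrt n\,\Big[(1-M/K)^++K^{-1/2}+\sqrt\eps\,\log^{3/4}(2+H)\Big],\qquad H=\min\Big\{\frac1\eps,\frac{K}{1+(M-K)^+}\Big\},
\]
uniformly in $K$, $M$ and $\eps$. The long chain is within a constant factor of full flexibility when $\eps=0$. When $K\ge1/\eps$ and $\eps\downarrow0$, it is worse by an unbounded factor, and so is every $k$-chain with fixed $k$. Short chains through a common hub stay within a constant factor, with only one percent more links than the long chain.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}

Patients who are placed in the ward of another specialty stay longer in hospital~\cite{song}. Each such placement uses a bed that was idle, but it also consumes extra capacity. Dong et al.~\cite{dong} study this trade-off in a network of wards. A designer has to decide how many wards should help each other, and in which pattern.

The usual answer in operations management is the long chain of Jordan and Graves~\cite{jordan}, in which every customer type has one backup and the backups form a single cycle. Chaining is known to be very effective in single-period models~\cite{chou,simchi} and in queueing models~\cite{bassamboo}, although it is not always the best design of its size~\cite{desir}. Chou, Chua and Teo~\cite{range} study it in a single-period model in which secondary production is more expensive.

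Chen, Xie and Zhu~\cite{chen} ask which level of flexibility is right when non-dedicated service is prolonged and the arrival rates differ. They order the throughputs of the independent, partially flexible and fully flexible systems with two single servers, where a blocked customer overflows whenever the design permits. With two servers, however, the long chain and full flexibility coincide. The comparison that motivates their paper needs many customer types.

We study their model with any number $K$ of types, a pool of $n$ servers for each type, and an arbitrary design. Every design is operated by its best routing policy, so that a poor performance cannot be blamed on the routing rule. The total load equals the total capacity. We let $n\to\infty$ first, and our bounds are uniform in $K$, in the number of links and in the relative prolongation $\eps\in[0,1]$.

Our main contribution is to solve the design problem, up to constant factors, for every budget of links when the asymmetry is bounded on the scale $\sqrt n$ (Theorem~\ref{thm:main}). Suppose that $K\ge1/\eps$. Then full flexibility loses customers at a rate of order $\sqrt{n\eps}$ per pool, so the cost of prolonged service is a square root in $\eps$. The long chain loses $\sqrt{n\eps}\log^{3/4}(2+1/\eps)$, and no design with $K$ links does better in order. As $\eps\downarrow0$, removing the logarithm requires a number of additional links proportional to $K$. Any positive proportion suffices if the links shorten the cycles, whereas no fixed number of consecutive backups per type suffices.

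The exponent $3/4$ comes from the theory of up-right matching~\cite{shor,leighton,rhee}, whose upper bound we use. The closest work in method concerns dynamic spatial matching, where time acts as a second space dimension. Coffman, Gilbert and Shor~\cite{coffman} obtain a mean distance of order $(\log m)^{3/2}/m$ for a one-directional rule with $m$ points on a circle. Kanoria proves a lower bound on the line by duality~\cite{kanoria1} and attains it with a policy that matches in both directions~\cite{kanoria2}. In those models the geometry and the stock of supply are given, and matched units leave. Here the geometry is to be chosen, and the supply of idle servers depends on earlier routing decisions. Lemmas~\ref{lem:price} and~\ref{lem:plan} remove this dependence for an arbitrary design.

\section{Problem description and model formulation}\label{sec:model}

There are $K\ge2$ customer types, and Pool $j$ consists of $n$ servers dedicated to Type $j$. The types arrive in independent Poisson processes with rates
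\[
\lambda_j=n+\beta_j\sqrt n,\qquad \sum_{j=1}^K\beta_j=0 .
\]
Service times are exponential, with rate $1$ at a dedicated server and rate $\gamma\in[1/2,1]$ at any other server. As in~\cite{chen}, $\gamma$ is called the prolonged coefficient. We put $\eps=1/\gamma-1\in[0,1]$, with $1/0=\infty$.

A \emph{design} $G$ is a set of \emph{links} $(i,j)$, $i\ne j$. An arriving Type $i$ customer is placed at an idle server of Pool $i$, or at an idle server of a Pool $j$ with $(i,j)\in G$, or is lost. There is no waiting room, and customers in service are not moved. A policy makes these decisions without knowledge of the future. It may redirect or reject a customer even if a dedicated server is idle, so the overflow rules of~\cite{chen} are particular policies.

Let $L_n(G)$ be the least long-run loss rate, so that the greatest throughput is $Kn-L_n(G)$. This is a finite Markov decision problem in which the empty state is always accessible, and a stationary policy is optimal~\cite{puterman}. We write $\Lambda(G)$ for any limit point of
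\[
\frac{L_n(G)}{K\sqrt n}\qquad\text{as } n\to\infty\text{ with } K,\ \gamma,\ \beta,\ G \text{ fixed}.
\]
Thus lower bounds on $\Lambda(G)$ refer to the lower limit and upper bounds to the upper limit.

Let $B$ be a bound on all $|\beta_j|$. The letters $c$ and $C$ denote positive constants that depend at most on $B$, and $a\asymp b$ means $cb\le a\le Cb$. We number the pools so that $|\beta_1+\dots+\beta_j|\le B$ for all $j$. This is achieved by always taking next a pool whose $\beta_j$ has sign opposite to the running sum, or any pool if that sum is zero. The lower bounds do not use this numbering.

The following designs will be compared.
\begin{itemize}
\item The \emph{full flexibility system} $G_{fs}$ has all $K(K-1)$ links.
\item The \emph{$k$-chain}, $1\le k<K$, has the links $(j,j+1),\dots,(j,j+k)$ modulo $K$ for every $j$. The \emph{long chain} $G_{lc}$ is the $1$-chain.
\item In the \emph{flower} with $P$ petals, Pools $1,\dots,K-1$ are split into $P$ blocks of consecutive pools, with sizes as equal as possible. Each block $i,\dots,j$ lies on a cycle $K\to i\to\dots\to j\to K$. There are $K-1+P$ links. The case $P=1$ is the long chain, and the case $P=K-1$ is the \emph{star} $G_{st}$.
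\end{itemize}

We give each server a Poisson clock of rate $1$. At a ring, a dedicated customer leaves, and a non-dedicated customer leaves with probability $\gamma$. A ring without a departure is \emph{wasted}. Wasted rings occur in Pool $j$ at rate $I_j+(1-\gamma)Y_j$, where $I_j$ counts its idle servers and $Y_j$ its non-dedicated customers. A policy can simulate them, so we may assume that it observes them.

Let $A_j(t)$ and $R_j(t)$ count the arrivals and losses of Type $j$ in $(0,t]$. Let $S_j(t)$ and $V_j(t)$ count all rings and wasted rings in Pool $j$, and let $F_{ij}(t)$ count the placements along $(i,j)$. Then
\begin{equation}\label{eq:flow}
I_j(t)=I_j(0)+S_j(t)-A_j(t)-V_j(t)+R_j(t)+\sum_iF_{ji}(t)-\sum_iF_{ij}(t).
\end{equation}
Suppose that the state has the same law at times $0$ and $T$, and let $L$ be the mean loss rate on $[0,T]$. Summing~\eqref{eq:flow} gives $\E\sum_jV_j(T)=LT$. Also $\gamma\,\E\sum_j\int_0^TY_j\,dt=\E\sum_{i,j}F_{ij}(T)$. Hence
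\begin{equation}\label{eq:balance}
LT=\E\sum_jV_j(T)=\E\Big[\sum_j\int_0^TI_j\,dt+\eps\sum_{i,j}F_{ij}(T)\Big].
\end{equation}
In words, an idle server costs one customer per unit time, and a redirected customer costs $\eps$ customers.

The scaled excess demand $\xi^n_j=(A_j-S_j)/\sqrt n$ does not depend on the policy. It converges in law to
\[
\xi_j(t)=\beta_jt+\sqrt2\,W_j(t),
\]
where the $W_j$ are independent standard Brownian motions. We bound the loss from both sides in terms of $\xi$.

A \emph{price} for $G$ on $[0,T]$ is a vector $f=(f_j)$ of right-continuous, piecewise linear functions such that
\begin{equation}\label{eq:price}
f_j(0)=f_j(T)=0,\quad |f_j|\le1,\quad f_j(t)-t\text{ is nonincreasing},\quad f_i-f_j\le\eps\ \text{ for }(i,j)\in G.
\end{equation}

\begin{lemma}\label{lem:price}
For every finite nonempty set $\mathcal F$ of prices for $G$ on $[0,T]$,
\[
K\Lambda(G)\ge\frac1{3T}\,\E\max_{f\in\mathcal F}\sum_j\int_0^Tf_j\,d\xi_j .
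\]
\end{lemma}

A \emph{plan} for $G$ on $[0,T]$ is a measurable, non-anticipating map from c\`adl\`ag paths $\xi$ with $\xi(0)=0$ to nondecreasing paths $(u_{ij})_{(i,j)\in G}$ with $u_{ij}(0)=0$. We require that it is continuous under uniform convergence, that it maps continuous paths to continuous paths, and that $\E u_{ij}(T)<\infty$ for the Brownian input. Its net supply and its stock at Pool $j$ are
\[
y_j=-\xi_j+\sum_iu_{ji}-\sum_iu_{ij},\qquad q_j(t)=\sup_{0\le s\le t}\big(y_j(t)-y_j(s)\big).
\]

\begin{lemma}\label{lem:plan}
For every plan for $G$ on $[0,T]$,
\[
K\Lambda(G)\le\frac1T\,\E\Big[\sum_j\Big(\int_0^Tq_j\,dt+q_j(T)\Big)+\eps\sum_{(i,j)\in G}u_{ij}(T)\Big].
\]
\end{lemma}

All proofs are in the appendix. We first discuss two special cases.

\section{Identical service times}

In the independent system each pool is an Erlang loss system, and $\Lambda\asymp1$. Without prolongation, the long chain reduces this loss by the same order as full flexibility.

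\begin{proposition}\label{pro:identical}
When $\gamma=1$, we have $\Lambda(G_{lc})\asymp\Lambda(G_{fs})\asymp K^{-1/2}$.
\end{proposition}

This is the chaining principle in our model. The loss per pool vanishes as more pools are joined, and $K$ links are enough.

\section{Symmetric system}

Prolonged service limits this economy of scale. In the symmetric system we can locate the limit within a factor $\gamma$.

\begin{proposition}\label{pro:symmetric}
Let $\beta=0$ and $\eps>0$. For every $n$, every $K$ and every design,
\[
L_n(G)\ge\gamma K\big(\sqrt{2\eps n}-\tfrac12\big).
\]
Moreover,
\[
\gamma\sqrt{2\eps}\le\liminf_{K\to\infty}\Lambda(G_{fs})\le\limsup_{K\to\infty}\Lambda(G_{fs})\le\sqrt{2\eps}.
\]
\end{proposition}

For comparison, the Erlang formula gives $\Lambda=\sqrt{2/(\pi K)}$ when $K$ pools are merged and $\gamma=1$. For small $\eps$, full flexibility among arbitrarily many pools is therefore worth as much as merging about $1/(\pi\eps)$ pools without prolongation.

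\section{The general optimal flexibility design}

We now allow asymmetry and prolongation together. The benchmark is full flexibility, whose order can be found for any degree of asymmetry.

\begin{proposition}\label{pro:full}
With absolute constants, independent of $B$,
\[
\Lambda(G_{fs})\asymp\Lambda(G_{st})\asymp K^{-1/2}+\sqrt\eps+\frac\eps K\sum_j|\beta_j| .
\]
\end{proposition}

A policy can ignore a link, so the lower bound holds for every design. In particular, $2(K-1)$ links always suffice to come within an absolute factor of the best possible loss.

With close to $K$ links, a good design must contain long one-way paths. On such a path a shortage can only be passed forward, and an idle server can only be kept for later. The relevant fluctuations are those of the excess demand in staircase-shaped regions of pools and times. They are measured by
\[
g(\ell)=\E\sup_{0\le t_1\le\dots\le t_\ell\le1}\ \sum_{j=1}^\ell W_j(t_j).
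\]
The next lemma is a Gaussian form of the known up-right matching estimate.

\begin{lemma}\label{lem:stair}
With absolute constants, $g(\ell)\asymp\sqrt\ell\,\log^{3/4}(2\ell)$ for $\ell\ge1$.
\end{lemma}

An \emph{$(\ell,k)$-strip} in $G$ is a sequence of disjoint sets $\mathcal P_1,\dots,\mathcal P_{3\ell}$ of $k$ pools each, with the following property. Every link with an endpoint in $\mathcal P_2\cup\dots\cup\mathcal P_{3\ell-1}$ either stays inside some $\mathcal P_i$ or leads from some $\mathcal P_i$ to $\mathcal P_{i+1}$. Strips are costly under every policy.

\begin{lemma}\label{lem:strip}
Let $\eps>0$ and $1\le\ell\le\eps^{-1/2}$. If disjoint $(\ell,k)$-strips cover at least $K/4$ pools, then
\[
\Lambda(G)\ge c\sqrt{\eps/k}\,\log^{3/4}(2\ell).
\]
\end{lemma}

For chains and flowers this order is attained by a simple plan. A few hubs redirect customers at a constant rate, and every other pool redirects just enough to cover its shortage.

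\begin{lemma}\label{lem:upper}
If $G$ is a long chain on Pools $1,\dots,K'$, where $2\le K'\le K$, and has no other links, then
\[
K\Lambda(G)\le C\Big(K-K'+\sqrt{K'}+K'\sqrt\eps\,\log^{3/4}\big(2+\min\{K',1/\eps\}\big)\Big).
\]
If $G$ is the flower with $P$ petals and $\ell=\lceil(K-1)/P\rceil$ satisfies $\eps\ell\le2$, then
\[
\Lambda(G)\le C\big(K^{-1/2}+\sqrt\eps\,\log^{3/4}(2\ell)\big).
\]
\end{lemma}

We can now describe the whole trade-off between links and loss.

\begin{theorem}[Least loss for a given number of links]\label{thm:main}
Let $K\ge2$, $\gamma\in[1/2,1]$, $\sum_j\beta_j=0$ and $|\beta_j|\le B$. For every integer $M\ge0$,
\[
\min_{|G|\le M}\Lambda(G)\asymp\Big(1-\frac MK\Big)^++\frac1{\sqrt K}+\sqrt\eps\,\log^{3/4}(2+H),\qquad
H=\min\Big\{\frac1\eps,\frac{K}{1+(M-K)^+}\Big\}.
\]
The constants depend only on $B$. The order is attained by the independent system if $M\le1$, by a long chain on $M$ of the pools if $2\le M\le K$, and by a flower if $M>K$.
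\end{theorem}

\begin{corollary}[Comparison with full flexibility]\label{cor:design}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item If $K\ge1/\eps$, then $\Lambda(G_{lc})\asymp\log^{3/4}(2+1/\eps)\,\Lambda(G_{fs})$.
\item If $K\ge k/\eps$ and $G$ is the $k$-chain, then $\Lambda(G)\ge c\,k^{-1/2}\log^{3/4}(2+1/\eps)\,\Lambda(G_{fs})$.
\item For every $\eta\in(0,1]$, some flower $G$ with at most $(1+\eta)K$ links has $\Lambda(G)\le C\log^{3/4}(2+1/\eta)\,\Lambda(G_{fs})$.
\item Let $\rho\ge1$ and $K\ge1/\eps>\exp(C\rho^{4/3})$. Every design with $\Lambda(G)\le\rho\,\Lambda(G_{fs})$ has at least $K-1+K\exp(-C\rho^{4/3})$ links.
\end{enumerate}
\end{corollary}

Thus a little flexibility remains enough when service is prolonged, but it should be placed differently. A chain moves capacity over a long distance by redirecting one customer at every step, and each step is charged the prolongation. A flower keeps these routes short. As $\eps\downarrow0$ with $K\ge100/\eps$, a flower with at most $1.01K$ links beats the $100$-chain by an unbounded factor. This factor grows slowly, and we have not optimized the constants. The results therefore describe large systems and do not rank the designs for a given small one.

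\begin{thebibliography}{99}

\bibitem{song}
H.~Song, A.~Tucker, R.~Graue, S.~Moravick, J.~Yang, Capacity pooling in hospitals: The hidden consequences of off-service placement, Management Science 66 (2020) 3825--3842.

\bibitem{dong}
J.~Dong, P.~Shi, F.~Zheng, X.~Jin, Off-service placement in inpatient ward network: Resource pooling versus service slowdown, working paper (2019).

\bibitem{jordan}
W.~Jordan, S.~Graves, Principles on the benefits of manufacturing process flexibility, Management Science 41 (1995) 577--594.

\bibitem{chou}
M.~Chou, G.~Chua, C.-P. Teo, H.~Zheng, Design for process flexibility: Efficiency of the long chain and sparse structure, Operations Research 58 (2010) 43--58.

\bibitem{simchi}
D.~Simchi-Levi, Y.~Wei, Understanding the performance of the long chain and sparse designs in process flexibility, Operations Research 60 (2012) 1125--1141.

\bibitem{bassamboo}
A.~Bassamboo, R.~Randhawa, J.~Van~Mieghem, A little flexibility is all you need: On the asymptotic value of flexible capacity in parallel queuing systems, Operations Research 60 (2012) 1423--1435.

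\bibitem{desir}
A.~D\'esir, V.~Goyal, Y.~Wei, J.~Zhang, Sparse process flexibility designs: Is the long chain really optimal?, Operations Research 64 (2016) 416--431.

\bibitem{range}
M.~Chou, G.~Chua, C.-P. Teo, On range and response: Dimensions of process flexibility, European Journal of Operational Research 207 (2010) 711--724.

\bibitem{chen}
Y.~Chen, J.~Xie, T.~Zhu, Flexibility in an asymmetric system with prolonged service time at non-dedicated servers, arXiv:2007.01463 (2020).

\bibitem{shor}
P.~Shor, The average-case analysis of some on-line algorithms for bin packing, Combinatorica 6 (1986) 179--200.

\bibitem{leighton}
T.~Leighton, P.~Shor, Tight bounds for minimax grid matching with applications to the average case analysis of algorithms, Combinatorica 9 (1989) 161--187.

\bibitem{rhee}
W.~Rhee, M.~Talagrand, Exact bounds for the stochastic upward matching problem, Transactions of the American Mathematical Society 307 (1988) 109--125.

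\bibitem{coffman}
E.~Coffman, E.~Gilbert, P.~Shor, A selection-replacement process on the circle, Annals of Applied Probability 3 (1993) 802--818.

\bibitem{kanoria1}
Y.~Kanoria, Dynamic spatial matching, arXiv:2105.07329 (2021).

\bibitem{kanoria2}
Y.~Kanoria, Near-clairvoyant dynamic two-sided matching on the line, arXiv:2611.39087 (2026).

\bibitem{puterman}
M.~Puterman, Markov Decision Processes, Wiley, New York, 1994.

\bibitem{harrison}
J.~M. Harrison, Brownian Motion and Stochastic Flow Systems, Wiley, New York, 1985.

\bibitem{whitt}
W.~Whitt, Stochastic-Process Limits, Springer, New York, 2002.

\bibitem{ledoux}
M.~Ledoux, M.~Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

\bibitem{ding}
J.~Ding, M.~Wirth, Correlation length of the two-dimensional random field Ising model via greedy lattice animal, Duke Mathematical Journal 172 (2023) 1781--1811.

\bibitem{otto}
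F.~Otto, M.~Palmieri, C.~Wagner, On minimizing curves in a Brownian potential, arXiv:2503.12471 (2025).

\bibitem{adler}
R.~Adler, J.~Taylor, Random Fields and Geometry, Springer, New York, 2007.

\end{thebibliography}

\appendix
\renewcommand*{\thesection}{\Alph{section}}

\section{Proof of Lemma~\ref{lem:price}}
\begin{proof}
Run an optimal stationary policy in steady state. Almost surely no $I_j$ jumps at one of the finitely many jump times of the prices in $\mathcal F$. Since $I_j\ge0$, integration by parts and~\eqref{eq:price} give
\[
-\int_0^Tf_j\,dI_j=\int_0^TI_j\,df_j\le\int_0^TI_j\,dt .
\]
Integrate $f_j$ against~\eqref{eq:flow} and sum over $j$. A placement along $(i,j)$ contributes $f_i-f_j\le\eps$. Hence, for all $f\in\mathcal F$ simultaneously,
\[
\sqrt n\sum_j\int_0^Tf_j\,d\xi_j^n\le\sum_j\int_0^TI_j\,dt+\eps\sum_{i,j}F_{ij}(T)+\sum_jR_j(T)+\sum_jV_j(T).
\]
By~\eqref{eq:balance}, the right side has mean $3TL_n(G)$. The finitely many sums $\sum_j\int f_j\,d\xi^n_j$ converge jointly in law to their Brownian counterparts and are bounded in $L^2$. Therefore the mean of their maximum converges, and the lemma follows. \qed
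\end{proof}

\section{Proof of Lemma~\ref{lem:plan}}
\begin{proof}
We may assume that all $u_{ij}$ are bounded by a constant $b$. Indeed, $(u_{ij}\wedge b)$ is a plan, and its cost converges to that of $u$ as $b\to\infty$ by dominated convergence.

\emph{The policy.} Divide $[0,T]$ into $m$ equal periods and apply the plan to $\xi^n$. At the end of each period, set a quota $\lfloor\sqrt n\,\Delta u_{ij}\rfloor$ for each link, where $\Delta u_{ij}$ is the increment over that period. In the next period, direct the first Type $i$ arrivals along the links out of $i$, in a fixed order, until the quotas are filled or the period ends. Direct all other arrivals to their own pools. A customer is admitted if the pool to which it is directed has an idle server, and is lost otherwise.

Restart this rule at times $T,2T,\dots$, using only the new increments of $A$ and $S$. The states at these times form a finite Markov chain in which the empty state is always accessible. We start it in its stationary law.

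\emph{The idle servers.} Let $U_{ij}(t)$ count the customers directed along $(i,j)$, so that $F_{ij}\le U_{ij}\le\sqrt n\,u_{ij}$. Put
\[
N_j=S_j-A_j+\sum_iU_{ji}-\sum_iU_{ij},\qquad Q_j(t)=\sup_{0\le s\le t}\big(N_j(t)-N_j(s)\big),\qquad Z_j=(I_j-Q_j)^+ .
\]
When a customer is directed to Pool $j$, both $I_j$ and $Q_j$ undergo the map $x\mapsto(x-1)^+$, so $Z_j$ does not increase. At a departure both increase by one. At a wasted ring only $Q_j$ increases. Wasted rings have rate at least $I_j\ge Z_j$, and hence $\E Z_j(t)\le e^{-t}\E I_j(0)$. It follows that
\[
\E I_j(t)\le\E Q_j(t)+e^{-t}\E I_j(0).
\]
At $t=T$, stationarity gives $(1-e^{-T})\E I_j(0)\le\E Q_j(T)$. Integrating over $t$ and using~\eqref{eq:balance}, we obtain
\begin{equation}\label{eq:finite}
TL_n(G)\le\E\Big[\sum_j\Big(\int_0^TQ_j\,dt+Q_j(T)\Big)+\eps\sqrt n\sum_{i,j}u_{ij}(T)\Big].
\end{equation}

\emph{The limit.} With probability tending to one, every type has at least $Kb\sqrt n$ arrivals in every period. Then all quotas due in $[0,T]$ are filled, and
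\[
0\le u_{ij}(t)-U_{ij}(t)/\sqrt n\le2\omega_m+m/\sqrt n ,
\]
where $\omega_m$ is the largest increment of any $u_{ij}$ over one period. On the complementary event the difference is at most $b$. Consequently $\E\sup_t|Q_j/\sqrt n-q_j|\le8K\,\E\omega_m+o(1)$, where $q_j$ and $\omega_m$ are evaluated at $\xi^n$.

The cost of the plan and $\omega_m$ are continuous under uniform convergence of the input and grow at most linearly in its supremum norm. That norm is bounded in $L^2$ by Doob's inequality. We may therefore divide~\eqref{eq:finite} by $\sqrt n$ and apply Donsker's theorem. Finally let $m\to\infty$. For the Brownian input, $u$ is continuous and bounded, so $\E\omega_m\to0$. \qed
\end{proof}

\section{Proof of Proposition~\ref{pro:symmetric}}
\begin{proof}
\emph{Lower bound.} Consider an optimal stationary policy in steady state and fix $j$. Let $p_i=\Prob(I_j=i)$. Let $d_i$ be the rate of Type $j$ arrivals that find $I_j=i$ and are not placed in Pool $j$, and put $D_j=\sum_id_i$. We have $np_0=d_0$. Transitions from $i$ to $i-1$ have rate at least $np_i-d_i$, and transitions from $i-1$ to $i$ have rate at most $np_{i-1}$. These two rates are equal, so by induction $p_i\le D_j/n$ for all $i$.

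Adding an independent uniform variable on $[0,1]$ to $I_j$ gives a nonnegative variable with density at most $D_j/n$. Therefore $\E I_j+\frac12\ge n/(2D_j)$. Since $\sum_jD_j$ is the loss rate plus the rate of redirection, \eqref{eq:balance} yields
\[
(1+\eps)L_n(G)=\sum_j(\E I_j+\eps D_j)\ge\sum_j\Big(\frac n{2D_j}+\eps D_j-\frac12\Big)\ge K\Big(\sqrt{2\eps n}-\frac12\Big).
\]

\emph{Upper bound.} We use the classical two-sided regulator~\cite{harrison}. For $r>0$, let
\begin{equation}\label{eq:regulator}
z_j=r/2-\xi_j+a_j-b_j\in[0,r],
\end{equation}
where $a_j$ and $b_j$ start at zero and increase only when $z_j=0$ and $z_j=r$, respectively. These processes are non-anticipating functions of $\xi_j$ and are continuous under uniform convergence~\cite[Section~14.8]{whitt}. It\^o's formula for $(z_j-r/2)^2$ gives, for any $\beta_j$,
\begin{equation}\label{eq:ito}
\E\big[a_j(T)+b_j(T)\big]\le(2/r+|\beta_j|)\,T .
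\end{equation}
For $\beta=0$, symmetry gives $\E z_j(t)=r/2$ and $\E a_j(t)=\E b_j(t)\le t/r$.

Divide $[0,T]$ into $m$ equal periods. If $\Delta a_i$ and $\Delta b_j$ are the increments in one period, let $u_{ij}$ increase linearly during the next period by
\[
\frac{\Delta a_i\,\Delta b_j}{\max\{\sum_l\Delta a_l,\sum_l\Delta b_l\}},
\]
with $0/0=0$. The terms with $i=j$ cancel in $y_j$ and need no link. This is a plan for $G_{fs}$, and $\E\sum_{i,j}u_{ij}(T)\le KT/r$.

The differences $a_j-\sum_iu_{ji}$ and $b_j-\sum_iu_{ij}$ are nonnegative. Each consists of a delay of at most two periods and of the amounts left unmatched by the displayed formula. Let $\omega_j$ be the largest increment of $a_j+b_j$ over one period, and let $e_j$ be the total unmatched amount at Pool $j$. By~\eqref{eq:regulator},
\[
q_j(t)\le z_j(t)+4\omega_j+e_j,\qquad \sum_je_j\le\sum_{\text{periods}}\Big|\sum_j(\Delta a_j-\Delta b_j)\Big| .
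\]
In each period the variables $\Delta a_j-\Delta b_j=\Delta z_j+\Delta\xi_j$ are independent, identically distributed, centered and square integrable. Hence $\E\sum_je_j=O(\sqrt K)$ for fixed $m$, $T$ and $r$. Lemma~\ref{lem:plan} gives
\[
\limsup_{K\to\infty}\Lambda(G_{fs})\le\Big(1+\frac1T\Big)\Big(\frac r2+4\,\E\omega_1\Big)+\frac\eps r .
\]
Let $m\to\infty$, so that $\E\omega_1\to0$. Then let $T\to\infty$ and take $r=\sqrt{2\eps}$. \qed
\end{proof}

\section{Proof of Proposition~\ref{pro:full}}\label{apx:full}
\begin{proof}
Let $\phi_T(t)=\min\{t,T-t\}$. The variable $\int_0^T\phi_T\,d\xi_j$ is normal with mean $\beta_jT^2/4$ and variance $T^3/6$. For a normal variable $X$, the mean $\E|X|$ is at least an absolute constant times $|\E X|+\sqrt{\operatorname{Var}X}$.

Apply Lemma~\ref{lem:price} with $T=1$ and $f_j=\pm\phi_1$, using a common sign for all pools. This gives $K\Lambda(G)\ge c\sqrt K$. If $\eps>0$, apply it also with $T=\eps$ and $f_j=\pm\phi_\eps$, using all choices of signs. These are prices for every design because $\phi_\eps\le\eps/2$. We obtain $K\Lambda(G)\ge c\sum_j(\sqrt\eps+\eps|\beta_j|)$.

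For the upper bound it suffices to treat the star. Take $T=1$, and set $u_{jK}=a_j$ and $u_{Kj}=b_j$ for $j<K$, with $a_j$ and $b_j$ as in~\eqref{eq:regulator}. Then $y_j=z_j-r/2$ and $q_j\le r$ for $j<K$. At the hub,
\[
y_K=-\sum_{j\le K}\xi_j-\sum_{j<K}(z_j-r/2),\qquad q_K\le2\sup_{t\le1}\Big|\sum_{j\le K}\xi_j(t)\Big|+Kr .
\]
The sum of all $\xi_j$ has no drift. Lemma~\ref{lem:plan} and~\eqref{eq:ito} give
\[
K\Lambda(G_{st})\le C\Big(\sqrt K+Kr+\frac{K\eps}r+\eps\sum_j|\beta_j|\Big).
\]
Take the infimum over $r>0$. All constants in this proof are absolute. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:stair}}
\begin{proof}
\emph{Upper bound.} We use two published results.

(a) Give $N\ge1$ independent uniform points in the unit square independent fair signs. Consider the largest absolute sum of the signs in a set that is closed under moving up and to the right. Its mean is at most $C\sqrt N\log^{3/4}(2N)$. This is the up-right matching theorem~\cite{leighton,rhee}, in the form given by Hall's theorem.

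(b) Let $(X_i)$ and $(X'_i)$ be finite sequences of independent symmetric variables with $\Prob(|X_i|>t)\le\kappa\,\Prob(|X'_i|>t)$ for all $t>0$, where $\kappa\ge1$. Then $\E\|\sum_iX_iv_i\|\le\kappa\,\E\|\sum_iX'_iv_i\|$ for all vectors $v_i$ in a normed space~\cite[Lemma~4.6]{ledoux}.

In (a), take $N$ Poisson with mean $\ell^2$, and divide the square into $\ell^2$ equal cells. The signed cell counts $X'_{ji}$ are independent and symmetric, and $\Prob(|X'_{ji}|\ge m)\ge e^{-1}2^{-m}/m!$. They therefore dominate, in the sense of (b) and with an absolute $\kappa$, the standard normal variables
\[
X_{ji}=\sqrt\ell\,\big(W_j(i/\ell)-W_j((i-1)/\ell)\big).
\]
If $t_1\le\dots\le t_\ell$ are multiples of $1/\ell$, the cells with $i\le\ell t_j$ form a set as in (a), after reversing the $i$-axis. The supremum over such $t_j$ thus has mean at most $C\sqrt\ell\log^{3/4}(2\ell)$. Rounding $t_j$ changes $W_j(t_j)$ by at most the largest oscillation of $W_j$ on a grid interval, whose mean is at most $C\sqrt{\log(2\ell)/\ell}$. Summing over $j$ proves the upper bound.

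\emph{Lower bound.} We follow the multiscale triangle construction of Shor~\cite{shor}; see~\cite{ding,otto} for Gaussian versions. Since $g$ is positive and nondecreasing, we may take $\ell=4^m$ with $m\ge1$. Put $a=1/(4\sqrt m)$.

The intervals $[i4^s,(i+1)4^s]\subseteq[0,\ell]$, $1\le s\le m$, form a tree. For such an interval $I$, let $\tau_I(x)$ be the distance from $x$ to the complement of $I$. Its sum over the integers is $|I|^2/4$. Given signs $\sigma=(\sigma_I)$, call the root \emph{active}. Call any other $I$ active if its parent is active and the slope of $a\sum_{J\supsetneq I}\sigma_J\tau_J$, which is constant on $I$, has absolute value at most $1-a$. The function
\[
h_\sigma=a\sum_{I\text{ active}}\sigma_I\tau_I
\]
has slopes in $[-1,1]$ and vanishes at $0$ and $\ell$. Hence the times $t_j=(j+h_\sigma(j))/\ell$ are nondecreasing and lie in $[0,1]$. Define
\[
X_\sigma=\sum_jW_j(t_j),\qquad X^*_\sigma=\sum_{I\text{ active}}|I|\;\nu\big(I,(\sigma_J)_{J\supseteq I}\big),
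\]
where the $\nu(\cdot,\cdot)$ are independent standard normal variables.

For two sign vectors, let $\mathcal D$ be the set of active intervals at which they differ while agreeing at all strict ancestors. Activity of such an interval is the same for both vectors. The intervals in $\mathcal D$ have disjoint interiors, and all terms outside their subtrees cancel in $h_\sigma-h_{\sigma'}$ and in $X^*_\sigma-X^*_{\sigma'}$. Since $\sum_{J\subsetneq I}|J|^2\le|I|^2/3$,
\[
\E(X^*_\sigma-X^*_{\sigma'})^2\le\frac83\sum_{I\in\mathcal D}|I|^2,\qquad
\E(X_\sigma-X_{\sigma'})^2=\frac1\ell\sum_j|h_\sigma(j)-h_{\sigma'}(j)|\ge\frac a{3\ell}\sum_{I\in\mathcal D}|I|^2 .
\]
By the Sudakov--Fernique inequality~\cite[Theorem~2.2.3]{adler}, $g(\ell)\ge\sqrt{a/(8\ell)}\;\E\max_\sigma X^*_\sigma$.

Choose the signs from the root down, each time taking the larger of the two available variables $\nu$. The chosen signs are independent and fair. The value chosen at $I$ has mean $1/\sqrt\pi$ and is independent of the signs of its strict ancestors. The slopes along these ancestors form a simple random walk with step $a$ and fewer than $m$ steps. By Kolmogorov's inequality, $I$ is inactive with probability at most $ma^2/(1-a)^2\le1/9$. The lengths on each of the $m$ levels sum to $\ell$, so $\E\max_\sigma X^*_\sigma\ge cm\ell$. Hence $g(\ell)\ge c\sqrt\ell\,m^{3/4}$. \qed
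\end{proof}

\section{Proof of Lemma~\ref{lem:strip}}
\begin{proof}
Put $\theta=\eps\ell\le1$, $T=2\theta$ and $\chi_i=\min\{i-1,\ell,3\ell-i\}/\ell$. In each strip choose times $t_1\le\dots\le t_{3\ell}$ with $t_i=\theta$ for $i\le\ell$ and $t_i=2\theta$ for $i>2\ell$. Define
\[
f_j(t)=\chi_i\,\min\{t,\theta\}\,\mathbf 1\{t<t_i\}\qquad\text{for } j\in\mathcal P_i ,
\]
and let $f_j=0$ outside the strips.

These functions satisfy~\eqref{eq:price}. They have slope at most $1$ and jump only downwards. Along a link from $\mathcal P_i$ to $\mathcal P_{i+1}$, the difference of the prices is at most $\theta|\chi_i-\chi_{i+1}|\le\eps$ before time $t_i$, and it is nonpositive afterwards. Along every other link the difference is zero, because $\chi_1=\chi_{3\ell}=0$.

The contribution of one strip to $\sum_j\int f_j\,d\xi_j$ has three parts. The drift part has absolute value at most $6\ell kB\theta^2$. The second part is a centered variable that does not depend on the chosen times. Since $\chi_i=1$ for $\ell<i\le2\ell$, the third part is
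\[
\sqrt2\,\theta\sum_{i=\ell+1}^{2\ell}\ \sum_{j\in\mathcal P_i}\big(W_j(t_i)-W_j(\theta)\big).
\]
Its supremum over the times has mean $\theta\sqrt{2k\theta}\,g(\ell)$.

Apply Lemma~\ref{lem:price} with the times in finer and finer grids, chosen separately in each strip. If there are $s$ strips, Lemma~\ref{lem:stair} gives
\[
K\Lambda(G)\ge s\ell k\Big(c\sqrt{\eps/k}\,\log^{3/4}(2\ell)-B\eps\ell\Big).
\]
Here $K/12\le s\ell k\le K$. Moreover $B\eps\ell\le B\sqrt\eps\le C\Lambda(G)$ by Proposition~\ref{pro:full}. Moving this term to the left completes the proof. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:upper}}
\begin{proof}
We use Lemma~\ref{lem:plan} with $T=1$. By our numbering, the sum of the $\beta_j$ over any block of consecutive pools has absolute value at most $2B$. Fix $J>0$ and an integer $\ell\ge1$ with $\eps\ell\le2$, and put
\[
\mu=\sqrt2\,\big(g(\ell)+\sqrt\ell\big),\qquad\tau=\mu^2/J^2 .
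\]

\emph{One path.} Consider a path from a hub to a hub through $\ell'\le\ell$ consecutive pools, labelled here $1,\dots,\ell'$. On the entering link and on the link leaving Pool $i$, use the flows
\[
u_0(t)=(J+2B)t,\qquad u_i(t)=\sup_{0\le s\le t}\big(u_{i-1}(s)+\xi_i(s)\big).
\]
They have the properties required of a plan. We have $y_i=u_i-u_{i-1}-\xi_i\ge0$ and $y_i(0)=0$, so $q_i=y_i$. Let $\Phi=\sum_iq_i$, which is zero if $\ell'=0$. Otherwise, iterating the supremum gives
\begin{align*}
\Phi(t)&=\sup_{0\le s_1\le\dots\le s_{\ell'}\le t}\Big[\sum_i\big(\xi_i(s_i)-\xi_i(t)\big)-(J+2B)(t-s_1)\Big]\\
&\le\sup_{0\le s_1\le\dots\le s_{\ell'}\le t}\Big[\sqrt2\sum_i\big(W_i(s_i)-W_i(t)\big)-J(t-s_1)\Big].
\end{align*}
The inequality holds because the drift term is $-\int_{s_1}^t\sum_{i:s_i\le s}\beta_i\,ds$, and the inner sum is over consecutive pools.

Extend the $W_i$ to negative times and fix a cell $[w-\tau,w]$. For $m\ge0$, let $\Xi_m$ be the supremum of $\sqrt2\sum_i(W_i(s_i)-W_i(t))$ over
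\[
w-2^{m+1}\tau\le s_1\le\dots\le s_{\ell'}\le t\le w .
\]
Brownian scaling gives $\E\Xi_m\le\mu\sqrt{2^{m+1}\tau}=2^{(m+1)/2}J\tau$. Each variable in this supremum has variance at most $v_m=2^{m+2}\ell\tau$.

Distinguish the cases $t-s_1\le\tau$ and $2^{m-1}\tau<t-s_1\le2^m\tau$. Since $2^{(m+1)/2}-2^{m-2}\le2$ and $\sqrt2+\frac14\le2$, we have throughout the cell
\[
\Phi(t)\le\max\Big\{\Xi_0,\ \sup_{m\ge1}\big(\Xi_m-2^{m-1}J\tau\big)\Big\}\le2J\tau+\zeta,\qquad
\zeta=\sup_{m\ge0}\big(\Xi_m-\E\Xi_m-2^{m-2}J\tau\big)^+ .
\]
Gaussian concentration~\cite[Theorem~2.1.1]{adler} states that $\Prob(\Xi_m-\E\Xi_m>x)\le e^{-x^2/(2v_m)}$. As $J^2\tau=\mu^2\ge\ell$, it follows that
\[
\E\zeta^2\le\sum_{m\ge0}2v_m\exp(-2^{m-7})\le C\ell\tau .
\]
Also $\sqrt{\ell\tau}\le J\tau=\mu^2/J$. Hence $\E\Phi(t)\le C\mu^2/J$. Since $u_i=u_0+\sum_{l\le i}(q_l+\xi_l)$, we also have $\E u_i(1)\le J+4B+C\mu^2/J$.

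\emph{One hub.} Suppose that $P$ disjoint paths end at a hub, that $P$ paths start there, and that the hub and its incoming paths form a block $\mathcal B$ of consecutive pools. The constant flows cancel at the hub, so its net supply is $-\sum_{j\in\mathcal B}\xi_j-\sum_{p\le P}\Phi_p$. Its stock is therefore at most
\[
2\sup_{t\le1}\Big|\sum_{j\in\mathcal B}\xi_j(t)\Big|+\sup_{t\le1}\sum_p\Phi_p(t).
\]
The first term has mean at most $C\sqrt{P\ell}$. For the second, cover $[0,1]$ by $\lceil1/\tau\rceil$ cells. In each cell the variables $\zeta_p$ of the different paths are independent. Their sum has mean at most $CP\sqrt{\ell\tau}$ and variance at most $CP\ell\tau$. The largest of the centered sums is at most the square root of the sum of their squares. Thus
\[
\E\sup_{t\le1}\sum_p\Phi_p(t)\le2PJ\tau+CP\sqrt{\ell\tau}+C\sqrt{\lceil1/\tau\rceil P\ell\tau}\le C\Big(\frac{P\mu^2}J+\sqrt{P\ell}\Big).
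\]
Each path has at most $2\ell$ links, and $\eps\ell\le2$. The hub and its incoming paths therefore contribute at most
\[
C\Big(\sqrt{P\ell}+P\big(\mu^2/J+\eps\ell J+\eps\ell\big)\Big)
\]
to the bound in Lemma~\ref{lem:plan}. By Lemma~\ref{lem:stair}, the infimum of this expression over $J>0$ is at most
\begin{equation}\label{eq:block}
C\Big(\sqrt{P\ell}+P\ell\sqrt\eps\,\log^{3/4}(2\ell)\Big).
\end{equation}

\emph{The two designs.} The flower has the single hub $K$, and $P\ell\le2K$. Its bound follows from~\eqref{eq:block}.

For the chain, take $\ell=\min\{K',\lceil1/\eps\rceil\}$. Cut Pools $1,\dots,K'$ into $\lceil K'/\ell\rceil\le2K'/\ell$ blocks of at most $\ell$ consecutive pools. Make the last pool of each block a hub, and use the same $J$ everywhere. Each block contributes~\eqref{eq:block} with $P=1$. Each pool without links contributes at most $4\,\E\sup_{t\le1}|\xi_j(t)|\le C$. Since $K'/\sqrt\ell\le\sqrt{K'}+K'\sqrt\eps$, the bound follows. \qed
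\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\emph{Upper bound.} If $M\le1$, the plan without flows gives $\Lambda\le C$, and $1-M/K\ge1/2$. If $2\le M\le K$, apply Lemma~\ref{lem:upper} with $K'=M$. If $M>K$ and $H=1/\eps$, apply it to the long chain, which is the flower with one petal.

In the remaining case, $M>K$ and $H=K/(M-K+1)<1/\eps$. Take the flower with $P=\min\{M-K+1,K-1\}$ petals. It has at most $M$ links, and $\ell=\lceil(K-1)/P\rceil\le H+1$. Hence $\eps\ell\le2$, and Lemma~\ref{lem:upper} applies.

\emph{Lower bound.} Let $|G|\le M$. We first record two bounds that use the function $\phi_1$ of Appendix~\ref{apx:full}.

Let $d_{\rm in}$ and $d_{\rm out}$ be the numbers of pools without incoming and without outgoing links, and put $d=d_{\rm in}+d_{\rm out}$. Choosing $f_j\in\{0,-\phi_1\}$ at the pools without incoming links, and $f_j=0$ elsewhere, gives prices. So does choosing $f_j\in\{0,\phi_1\}$ at the pools without outgoing links. Since $|\beta_j|\le B$, both the positive and the negative part of $\int\phi_1\,d\xi_j$ have mean at least $c$. Lemma~\ref{lem:price} gives
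\begin{equation}\label{eq:ends}
K\Lambda(G)\ge cd .
\end{equation}
We may also take $f_j=\pm\phi_1$ with one sign on each weakly connected component $\mathcal C$ of $G$. This gives
\begin{equation}\label{eq:components}
K\Lambda(G)\ge c\sum_{\mathcal C}\sqrt{|\mathcal C|}.
\end{equation}
As $d\ge K-M$, these bounds yield the first two terms of the theorem.

For the third term we may assume $\eps>0$. By Proposition~\ref{pro:full}, we may also assume that $H$ exceeds a large absolute constant. Put $\ell=\lfloor H^{1/4}\rfloor$. Since $\eps\le1/H$, we have $\ell\le\eps^{-1/2}$ and $\sqrt\eps\log^{3/4}(2+H)\le C/\ell$. By~\eqref{eq:ends} we are done if $d\ge K/(100\ell)$. By~\eqref{eq:components} we are done if at least $K/4$ pools lie in components of size less than $3\ell$. Assume that neither holds. Note also that
\[
e:=(M-K)^+\le K/H\le K/(100\ell).
\]

Call a pool \emph{regular} if it has exactly one incoming and one outgoing link. Summing the degrees shows that at most $e+d_{\rm in}$ pools have two or more incoming links, and at most $e+d_{\rm out}$ have two or more outgoing links. The number $b$ of irregular pools thus satisfies $b\le2e+2d\le4K/(100\ell)$.

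The regular pools form disjoint directed cycles, which are components of $G$, and disjoint maximal directed paths. Each such path is entered by a link from an irregular pool. The number of links leaving irregular pools is $|G|-(K-b)\le e+b$. There are therefore at most $5K/(100\ell)$ paths.

Cut the paths and the cycles into as many disjoint runs of $3\ell$ successive pools as possible. Each run is an $(\ell,1)$-strip. At most $0.15K$ pools are left over on the paths, at most $0.04K$ pools are irregular, and at most $0.25K$ lie on cycles shorter than $3\ell$. At least half of every other cycle is covered. Hence the strips cover at least $0.28K$ pools. Lemma~\ref{lem:strip} gives $\Lambda(G)\ge c\sqrt\eps\log^{3/4}(2\ell)$, and $\log(2\ell)\asymp\log(2+H)$. \qed
\end{proof}

\section{Proofs of Proposition~\ref{pro:identical} and Corollary~\ref{cor:design}}
\begin{proof}
Since $|\beta_j|\le B$ and $\eps\le1$, Proposition~\ref{pro:full} gives $\Lambda(G_{fs})\asymp K^{-1/2}+\sqrt\eps$. This is of order $\sqrt\eps$ when $K\ge1/\eps$. Proposition~\ref{pro:identical} and Part~1 now follow from Theorem~\ref{thm:main} with $M=K$.

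For Part~2 we may assume that $\eps$ is below a small absolute constant, because $\Lambda(G)\ge c\sqrt\eps$. Put $\ell=\lfloor\eps^{-1/4}\rfloor$, so that $3\ell k\le K$. In the $k$-chain, any $3\ell$ successive blocks of $k$ consecutive pools form an $(\ell,k)$-strip. Disjoint strips of this kind cover at least half of the pools, and Lemma~\ref{lem:strip} applies.

For Part~3, take $M=\lfloor(1+\eta)K\rfloor$ in the theorem. Then $H\le1/\eta$.

For Part~4, the theorem with $M=|G|$ gives $H\le\exp(C\rho^{4/3})<1/\eps$. Hence $H=K/(1+(M-K)^+)$, and $(M-K)^+\ge K\exp(-C\rho^{4/3})-1>0$. \qed
\end{proof}

\end{document}
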